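# Information Design with Few Flows in Affine Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information designer in a nonatomic game may randomize the aggregate flow within each state. We determine how many flows per state are needed, in the worst case, to come within a factor $\rho$ of the least expected total cost of a Bayes correlated Wardrop equilibrium. We consider symmetric congestion games with $m$ actions, finitely many states, and affine costs with nonnegative coefficients. One flow is known to suffice for $\rho=4/3$. We show that the answer is $\Theta(m)$ for every fixed $\rho\in(1,4/3)$, and $\Theta(m^2)$ for $\rho=1$. Both lower bounds hold on parallel links with strictly increasing costs and a number of states that does not grow with $m$. In particular, deterministic flows, which are optimal on two parallel links, can lose a factor arbitrarily close to the price of anarchy. They are already suboptimal with three links and two states.

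**Keywords:** Bayes correlated equilibrium, congestion games, information design, nonatomic games, price of anarchy, spectral sparsification.

## 1 Introduction

Information design in nonatomic games amounts to optimizing over Bayes correlated Wardrop equilibria (BCWE). A BCWE specifies, for each state, a lottery over flows under which players are willing to follow private recommendations. The simplest BCWE are deterministic: they use one flow in each state. These are also the only ones that arise as limits when many small players receive signals that are independent given the state (Koessler et al., 2025a, Proposition 2).

Koessler et al. (2025b) prove that, under a strictly concave potential, every BCWE can be approximately implemented as a unique equilibrium outcome. They also prove that deterministic BCWE are optimal in a class of games with two actions (their Proposition 6.1). That class includes total cost minimization on two parallel links with affine costs. One might expect the same conclusion with more links, because total cost is convex and aggregate noise seems wasteful.

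In this paper, we show how far the conclusion extends. Consider symmetric congestion games with at most $m$ actions and affine costs with nonnegative coefficients. Let $K(m,\rho)$ be the least number of flows per state that always allows a BCWE whose cost is at most $\rho$ times that of the best BCWE. We obtain

$$
K(m,\rho)=\begin{cases}1&\text{if }\rho\ge 4/3,\\ \Theta(m)&\text{if }1<\rho<4/3,\\ \Theta(m^2)&\text{if }\rho=1,\end{cases}
$$

where the constants in the second line depend on $\rho$. The first line follows from the price of anarchy, and the quadratic upper bound is known. Our contribution is the two lower bounds and the linear upper bound.

We first give a game with three links and two states in which the unique optimal BCWE is random (Example 3.1). We then show that $O(m/\varepsilon^2)$ flows per state suffice for a factor $1+\varepsilon$, with obedience holding exactly (Theorem 4.1).

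Next, for every $\rho<4/3$, we construct games in which reaching the factor $\rho$ takes a linear number of flows (Theorem 5.2). For $\rho$ near $4/3$, information design removes almost all the inefficiency of selfish routing in these games, whereas a designer with $o(m)$ flows per state gains almost nothing over revealing the state. Finally, we construct games with eight states in which exact optimality takes a quadratic number of flows (Theorem 5.4). Both families consist of parallel links with strictly increasing costs, so they lie in the class covered by the full implementation theorem of Koessler et al. (2025b).

### 1.1 Related Literature

The closest earlier work is Zhu and Savla (2022). For affine routing games with state set $\Theta$, they prove that $|\Theta|\binom{m+1}{2}$ flows in total suffice for optimality (their Theorem 1), and that deterministic flows are optimal on two links (their Proposition 4). They call deterministic policies *diagonal atomic*, report simulations suggesting that these might suffice more generally, and leave the question open. Example 3.1 answers it in the negative. Koessler et al. (2025a, Lemma 1) give the bound $|\Theta|(m^2+1)$ for general games. Theorem 5.4 shows that the quadratic dependence on $m$ in both bounds is unavoidable. Das et al. (2017) showed that conditionally independent signals can reduce congestion, and Theorem 5.2 shows how much such signals can miss.

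For finite two-player games, Babichenko et al. (2014) and Soleymani et al. (2026) determine the support size needed for an approximate correlated equilibrium. Our question is different: an exact BCWE with one flow per state always exists, and a large support is needed only for efficiency.

Our proofs borrow several tools. The upper bound uses the spectral sparsification of Batson et al. (2012), as extended by de Carli Silva et al. (2016). It also uses the fact that equilibria under a given information structure optimize a potential (Wu et al., 2021; Zhu and Savla, 2022). Koessler et al. (2025b, Section 5) use this fact to pass from approximate to exact equilibria, and Lemma 4.2 is a quantitative version of their argument.

The lower bounds start from Pigou's example. They represent a partial order as an intersection of rankings, following Dushnik and Miller (1941). For orders of bounded degree we use the coloring argument of Rödl and Trotter (see Füredi and Kahn, 1986). The quadratic form in Claim 5.5 is a variant of that of Motzkin and Straus (1965). Complete bipartite graphs also force quadratically many terms in completely positive factorizations (Drew et al., 1994).

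### 1.2 Organization of the Paper

Section 2 sets up the model, and Section 3 gives the three-link example. Section 4 proves the upper bounds and Section 5 the lower bounds. Appendix A lists the main symbols.

### 1.3 Notation

We write $[k]=\{1,\dots,k\}$, and $\mathbf 1$ for the all-ones vector. The Euclidean norm of $x$ is $|x|$, and $|x|_1=\sum_i|x_i|$. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite.

## 2 The Model

A unit mass of players chooses from a set $\mathcal A$ of $m$ actions. A *flow* is a probability vector $y=(y_a)_{a\in\mathcal A}$, and $\mathcal Y$ is the set of flows. The state lies in a finite set $\Theta$ and has a full-support prior $p$.

**Definition 2.1.** In an *affine congestion game*, each action is a subset of a finite set of resources. In state $\theta$, resource $e$ costs $\alpha_e(\theta)\sum_{a\ni e}y_a+\beta_e(\theta)$, where $\alpha_e(\theta),\beta_e(\theta)\ge0$. The cost $c_a(y,\theta)$ of an action is the sum of the costs of its resources. The game is a *singleton* game if each action is a single resource, called a *link*.

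Thus the vector of action costs has the form
$$c(y,\theta)=Q_\theta y+q_\theta,\qquad Q_\theta\succeq0,\quad q_\theta\ge0 .$$
Payoffs are the negatives of costs. A singleton game with positive slopes has a strictly concave potential in the sense of Koessler et al. (2025b).

An *outcome* $\mu$ assigns a probability distribution $\mu(\cdot\mid\theta)$ on $\mathcal Y$ to each state. It is a *$K$-flow outcome* if each of these distributions has at most $K$ points in its support. Write $\mathsf E_\mu[f]=\sum_\theta p(\theta)\int f(y,\theta)\,d\mu(y\mid\theta)$. The cost of $\mu$ and the *slack* of a pair of actions are
$$C(\mu)=\mathsf E_\mu\Big[\sum_a y_ac_a\Big],\qquad s_{ab}(\mu)=\mathsf E_\mu\big[y_a(c_b-c_a)\big].$$

**Definition 2.2.** An outcome $\mu$ is a *BCWE* if $s_{ab}(\mu)\ge0$ for all $a,b\in\mathcal A$.

For a game $\Gamma$, let $V(\Gamma)$ be the least cost of a BCWE, and let $V_K(\Gamma)$ be the least cost of a $K$-flow BCWE. Playing a Wardrop equilibrium in each state gives a $1$-flow BCWE, so both minima exist by compactness.

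**Definition 2.3.** For $\rho\ge1$, $K(m,\rho)$ is the least $K$ such that $V_K(\Gamma)\le\rho V(\Gamma)$ for every affine congestion game $\Gamma$ with at most $m$ actions.

Suppose that an information structure, in the sense of Koessler et al. (2025b), uses at most $K$ type profiles in each state. Then each of its equilibrium outcomes is a $K$-flow BCWE. Lower bounds on $V_K$ therefore apply to all such structures, direct or indirect.

Multiplying $p$ by a constant changes neither the set of BCWE nor ratios of costs. In all our constructions the prior is uniform, and **we give each state weight $1$**.

## 3 An Example

The following game satisfies every hypothesis of Proposition 6.1 in Koessler et al. (2025b), except that it has three actions.

**Example 3.1** (Three links and two states). The costs are as follows.

| | $c_a$ | $c_b$ | $c_o$ |
|---|---|---|---|
| state $0$ | $16$ | $16y_b$ | $32$ |
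| state $1$ | $1$ | $4y_b$ | $0$ |

Write flows as $(y_a,y_b,y_o)$. Let $\mu^*$ choose $(\frac18,\frac78,0)$ in state $0$. In state $1$, let it choose $(\frac12,\frac12,0)$ and $(0,0,1)$ with equal probabilities. Its slacks are
$$s_{ab}=0,\quad s_{ao}=\tfrac74,\quad s_{ba}=\tfrac32,\quad s_{bo}=\tfrac{61}4,\quad s_{oa}=\tfrac12,\quad s_{ob}=0,$$
so it is a BCWE. Its cost is $15$.

Let $L_\theta(y)$ be the total cost in state $\theta$ plus $3y_a(c_a-c_b)$. On $\mathcal Y$,
$$L_0=15+(8y_a-1)^2+16y_o(5y_a+y_o),\qquad L_1=4(y_a-y_b)^2+4y_ay_o .$$
Every BCWE therefore satisfies $C(\mu)=\mathsf E_\mu[L_\theta]+3s_{ab}(\mu)\ge15$. Equality forces the flow $(\frac18,\frac78,0)$ in state $0$, and allows only the two flows of $\mu^*$ in state $1$. It also forces $s_{ab}=0$, which makes these two flows equally likely. Hence $\mu^*$ is the unique optimum, and $V_1>V$.

In state $0$, the designer wants some players to stay off $b$. To persuade them, the designer congests $b$ in state $1$ at the same time as recommending $a$. The deterrent effect depends on the product $y_ay_b$, which is why it pays to raise both flows together part of the time.

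Among affine singleton games, the example is minimal. Two links are covered by the proposition above. With one state, every BCWE has the Wardrop equilibrium cost (Koessler et al., 2025a, Proposition 4).

## 4 Upper Bounds

Parts (a) and (b) of the next theorem are known, and we include them for completeness.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that every affine congestion game with $m$ actions satisfies:*

*(a) $V_1\le\frac43V$;*

*(b) $V_K=V$ for $K\ge\binom{m+1}{2}$;*

*(c) $V_K\le(1+\varepsilon)V$ for $\varepsilon\in(0,1)$ and $K\ge C_0m/\varepsilon^2$.*

The proof of (c) has two steps. We replace an optimal BCWE by a sparse outcome with the same means and nearly the same second moments. This outcome need not be obedient, so we let the players reinterpret their recommendations until it is. The second step does not increase the number of flows, and we describe it first.

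A *kernel* is a nonnegative $m\times m$ matrix $\sigma$ whose columns sum to one. It sends a fraction $\sigma_{ba}$ of the players who are recommended $a$ to action $b$. Let $\sigma\nu$ be the image of an outcome $\nu$ under $y\mapsto\sigma y$. For $m\times m$ matrices $U,U'$, define
$$\langle U,U'\rangle_\nu=\mathsf E_\nu\big[(Uy)^{\top}Q_\theta U'y\big],\qquad \ell_\nu(U)=\mathsf E_\nu\big[q_\theta^{\top}Uy\big].$$
The first is a positive semidefinite bilinear form, whose seminorm we denote by $\|\cdot\|_\nu$. For every kernel $\sigma$,
$$C(\sigma\nu)=\|\sigma\|_\nu^2+\ell_\nu(\sigma),\qquad \langle\sigma-I,I\rangle_\nu+\ell_\nu(\sigma-I)=\sum_{a,b}\sigma_{ba}s_{ab}(\nu).\tag{4.1}$$
In particular, $\|I\|_\nu^2\le C(\nu)$. Let $\operatorname{Reg}(\nu)=\sum_a\max_b(-s_{ab}(\nu))$.

**Lemma 4.2.** *For every outcome $\nu$ there is a kernel $\sigma$ such that $\sigma\nu$ is a BCWE and $N=\sigma-I$ satisfies*
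$$\|N\|_\nu^2\le-\langle N,I\rangle_\nu-\ell_\nu(N),\qquad C(\sigma\nu)\le C(\nu)+\|N\|_\nu\sqrt{C(\nu)}.\tag{4.2}$$
*Consequently, $V\le C(\nu)+\sqrt{\operatorname{Reg}(\nu)\,C(\nu)}$.*

*Proof.* Let $\sigma$ minimize $\frac12\|\sigma\|_\nu^2+\ell_\nu(\sigma)$ over the compact convex set of kernels. The first-order condition is
$$\langle\sigma'-\sigma,\sigma\rangle_\nu+\ell_\nu(\sigma'-\sigma)\ge0\quad\text{for every kernel }\sigma'.$$
For a kernel $\tau$, the choice $\sigma'=\tau\sigma$ gives $\sum_{a,b}\tau_{ba}s_{ab}(\sigma\nu)\ge0$. Let $\tau$ send $a$ to $b$ and fix all other actions. Then $s_{ab}(\sigma\nu)\ge0$, so $\sigma\nu$ is a BCWE.

The choice $\sigma'=I$ gives $\langle N,\sigma\rangle_\nu+\ell_\nu(N)\le0$. Since $\sigma=I+N$, this is the first inequality in (4.2). It also yields
$$C(\sigma\nu)-C(\nu)=\langle N,\sigma\rangle_\nu+\ell_\nu(N)+\langle N,I\rangle_\nu\le\|N\|_\nu\|I\|_\nu ,$$
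which proves the second. Finally, (4.1) and the first inequality give $\|N\|_\nu^2\le\operatorname{Reg}(\nu)$. ∎

**Lemma 4.3.** *Let a distribution on $\mathcal Y$ have mean $\bar y$ and second moment matrix $M$.*

*(i) Some distribution on at most $\binom{m+1}2$ points of $\mathcal Y$ has mean $\bar y$ and second moment matrix $M$.*

*(ii) For $\varepsilon\in(0,1)$, some distribution on $O(m/\varepsilon^2)$ points of $\mathcal Y$ has mean $\bar y$ and a second moment matrix $M'$ with $(1-\varepsilon)M\preceq M'\preceq M$.*

*Proof.* The matrices $yy^\top$, $y\in\mathcal Y$, are symmetric and their entries sum to one. They thus form a compact subset of an affine space of dimension $\binom{m+1}2-1$. Carathéodory's theorem and the identity $\bar y=M\mathbf 1$ give (i).

For (ii), we use the following theorem of de Carli Silva et al. (2016). If finitely many positive semidefinite $d\times d$ matrices $B_i$ have sum $B$, and $\delta\in(0,1)$, then some nonnegative combination of $O(d/\delta^2)$ of them lies between $B$ and $(1+\delta)B$ in the order $\preceq$.

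By (i), we may assume that the distribution puts masses $\pi_i$ on finitely many points $y^i$. Take $\delta=\varepsilon/3$, and let $B_i$ be block diagonal with blocks $\pi_iy^i(y^i)^\top$ and $\pi_i\operatorname{diag}(y^i)$. We obtain weights $w_i\ge0$, of which $O(m/\varepsilon^2)$ are nonzero, such that
$$M\preceq\sum_iw_iy^i(y^i)^\top\preceq(1+\delta)M,\qquad \bar y\le\sum_iw_iy^i\le(1+\delta)\bar y .$$
The weights sum to a number in $[1,1+\delta]$. After normalization, they define a distribution with mean $\tilde y\le(1+\delta)\bar y$.

Let $S$ and $\tilde S$ be the original and the new covariance matrices. For any distribution on $\mathcal Y$, the variance of $v^\top y$ is the minimum over $t\in\mathbb R$ of the second moment of $(v-t\mathbf 1)^\top y$. Hence
$$(1+\delta)^{-1}S\preceq\tilde S\preceq(1+\delta)S .$$

Now move each point $y^i$ to $\bar y+(y^i-\tilde y)/(1+\delta)$. This vector is nonnegative and its coordinates sum to one, so it is a flow. The resulting distribution has mean $\bar y$. Its covariance matrix $(1+\delta)^{-2}\tilde S$ lies between $(1-3\delta)S$ and $S$. Adding $\bar y\bar y^\top$ proves (ii). ∎

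*Proof of Theorem 4.1.* In each state, a Wardrop equilibrium costs at most $4/3$ times the minimum total cost (Roughgarden and Tardos, 2004). This gives (a). Costs and slacks depend only on the first two moments in each state, so Lemma 4.3(i) gives (b).

For (c), let $\mu$ be an optimal BCWE and let $\delta=\varepsilon/2$. Apply Lemma 4.3(ii) with parameter $\delta$ in each state, and call the resulting outcome $\nu$. Then $\ell_\nu=\ell_\mu$ and
$$(1-\delta)\|U\|_\mu^2\le\|U\|_\nu^2\le\|U\|_\mu^2\quad\text{for all }U.\tag{4.3}$$
In particular, $C(\nu)\le V$.

Take $\sigma$ and $N$ from Lemma 4.2. Since $\mu$ is a BCWE, (4.1) gives $\langle N,I\rangle_\mu+\ell_\mu(N)\ge0$. Together with (4.2), this implies
$$\|N\|_\nu^2\le\langle N,I\rangle_\mu-\langle N,I\rangle_\nu .$$
By (4.3), the form $\langle\cdot,\cdot\rangle_\mu-\langle\cdot,\cdot\rangle_\nu$ is positive semidefinite and bounded by $\delta\langle\cdot,\cdot\rangle_\mu$. The Cauchy–Schwarz inequality for this form gives
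$$\|N\|_\nu^2\le\delta\|N\|_\mu\|I\|_\mu\le\frac{\delta}{\sqrt{1-\delta}}\,\|N\|_\nu\sqrt V .$$
Thus $\|N\|_\nu\le\varepsilon\sqrt V$, and (4.2) gives $C(\sigma\nu)\le(1+\varepsilon)V$. The BCWE $\sigma\nu$ has $O(m/\varepsilon^2)$ flows per state. ∎

## 5 Lower Bounds

We first show that a few extra states can remove selected obedience constraints. Both lower bounds then reduce to problems with fewer constraints.

### 5.1 Restricted Deviations

A relation $R\subseteq\mathcal A\times\mathcal A$ is *defined by $n$ rankings* if there are functions $h_1,\dots,h_n:\mathcal A\to\{0,1,2,\dots\}$ such that
$$(a,b)\in R\iff h_j(b)\le h_j(a)\ \text{ for all }j\in[n].$$
Such a relation contains the pairs $(a,a)$, which we omit when describing it. An outcome is *$R$-obedient* if $s_{ab}\ge0$ for all $(a,b)\in R$. Let $W$ be the least cost of an $R$-obedient outcome, and let $W_K$ be the least cost of an $R$-obedient $K$-flow outcome. These minima also exist by compactness.

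**Proposition 5.1.** *Let $\Gamma$ be an affine singleton game with a uniform prior, and let $R$ be defined by $n$ rankings. There are affine singleton games $\Gamma_t$, with strictly increasing costs, a uniform prior, one more link and $n$ more states, such that*
$$\limsup_{t\to\infty}V(\Gamma_t)\le W,\qquad\liminf_{t\to\infty}V_K(\Gamma_t)\ge W_K\quad\text{for every }K.$$

*Proof.* Add a link $o$ and one new state for each ranking. For $t\ge m$, define the costs as follows.

| | link $a\in\mathcal A$ | link $o$ |
|---|---|---|
| old state $\theta$ | $c_a(y,\theta)+y_a/t$ | $t+y_o/t$ |
| new state $j$ | $t^{2h_j(a)}+y_a/t$ | $y_o/t$ |

Let $\mu$ be an optimal $R$-obedient outcome of $\Gamma$. Extend it to an outcome $\mu_t$ of $\Gamma_t$ by setting $y_a=t^{-2h_j(a)-1}$ in the new state $j$, with the remaining mass on $o$. For each link $a$, including $o$, let $e_a$ be the total cost paid on $a$ in the new states, plus the expected terms $y_a^2/t$ in the old states. Then
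$$C(\mu_t)=W+\sum_ae_a,\qquad\sum_ae_a\le\frac{|\Theta|+n(m+1)}t .$$
For large $t$, every pair satisfies $s_{ab}(\mu_t)\ge-e_a$:

- If $(a,b)\in R$, this follows from $s_{ab}(\mu)\ge0$.
- If $a,b\in\mathcal A$ and $(a,b)\notin R$, then $h_j(b)>h_j(a)$ for some $j$. In that state $y_ac_b\ge t$, so $s_{ab}(\mu_t)\ge s_{ab}(\mu)+t-e_a$.
- If $b=o$, it holds once $t$ exceeds all costs in $\Gamma$.
- If $a=o$, it holds because $o$ is unused in the old states.

Hence $\operatorname{Reg}(\mu_t)\to0$, and Lemma 4.2 gives the first inequality.

For the second, take $K$-flow BCWE $\nu_t$ of $\Gamma_t$, along a sequence $t\to\infty$, whose costs converge to a finite limit. In the old states, the expected flow on $o$ is $O(1/t)$. Along a subsequence, the restrictions of $\nu_t$ to the old states therefore converge weakly to a $K$-flow outcome $\nu$ of $\Gamma$. Since costs are nonnegative, $C(\nu)\le\lim C(\nu_t)$.

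If $(a,b)\in R$, each new state contributes at most $1/t$ to $s_{ab}(\nu_t)$. So does the added slope in each old state. Passing to the limit gives $s_{ab}(\nu)\ge0$. Thus $\nu$ is $R$-obedient, and $C(\nu)\ge W_K$. ∎

### 5.2 Approximate Optimality

**Theorem 5.2.** *For every $\rho\in(1,4/3)$ there are $c_\rho>0$ and $n_\rho\in\mathbb N$ with the following property. For every sufficiently large $k$, some singleton game with $2k+1$ links, $n_\rho$ equally likely states, and strictly increasing affine costs satisfies*
$$V_K>\rho V\quad\text{for all }K\le c_\rho k .$$

The construction has two basic states. State $0$ is Pigou's example with each link split into $k$ copies. Players on a slow link $a_i$ can deviate only to the fast links that are its neighbors in an expander graph. In state $1$, the designer can deter these deviations by recommending $a_i$ while congesting its neighbors. Because the total mass is one, a single flow can do this for only a few indices $i$. Expansion prevents the designer from replacing this deterrence by congesting a few fast links in state $0$.

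*Proof of Theorem 5.2.* Choose $\eta\in(0,1/2]$ such that $1-3\sqrt\eta>\rho(\frac34+2\eta)$. Set $D=\lceil4/\eta^3\rceil$ and $c_\rho=\eta^6/D$.

Marcus et al. (2018) prove that, for every $k$ and every $D\ge3$, some average $P$ of $D$ permutation matrices of order $k$ satisfies $|Pv|\le\frac{2\sqrt{D-1}}D|v|$ whenever $\mathbf 1^\top v=0$. With our choice of $D$, this gives
$$k\,x^\top Pz\le|x|_1|z|_1+\eta^{3/2}k\,|x|\,|z|\qquad\text{for all }x,z\in\mathbb R^k_+ .\tag{5.1}$$

The links are $a_1,\dots,a_k$ and $b_1,\dots,b_k$. Write $x_i=y_{a_i}$ and $z_j=y_{b_j}$. The costs are as follows.

| | $c_{a_i}$ | $c_{b_j}$ |
|---|---|---|
| state $0$ | $1+\eta kx_i$ | $kz_j$ |
| state $1$ | $0$ | $(D/\eta)z_j$ |

Call $a_i$ and $b_j$ neighbors if $P_{ij}>0$, and let $R$ consist of these pairs $(a_i,b_j)$.

We check that $R$ is defined by $2D^2+2$ rankings. Each $b_j$ shares a neighbor with at most $D(D-1)$ other links. We can therefore color the $b_j$ with $D^2$ colors so that links with a common neighbor have different colors. For each color, define two rankings:

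- A link $b_j$ of that color has rank $j$ in the first and $k+1-j$ in the second.
- Every other $b_j$ has rank $0$.
- Each $a_i$ has the largest rank among its neighbors.

These rankings retain all pairs in $R$. They exclude every other pair $(a_i,b_j)$, because $a_i$ has at most one neighbor with the color of $b_j$. They also exclude $(b_l,b_j)$ for $l\ne j$. Two more rankings give rank $0$ to every $b_j$, and ranks $i$ and $k+1-i$, respectively, to $a_i$. They retain $R$ and exclude all remaining pairs.

Next we bound $W$. In state $0$, put mass $1/(2k)$ on every link. This costs $\frac34+\frac\eta4$ and contributes $-(1+\eta)/(4k)$ to each slack in $R$. In state $1$, draw $i$ uniformly, put mass $\eta/D$ on each neighbor of $a_i$, and put the rest on $a_i$. This costs at most $\eta$ and contributes at least $(1-\eta)/k$ to each slack in $R$. The outcome is $R$-obedient, so
$$W\le\tfrac34+2\eta .\tag{5.2}$$

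**Claim 5.3.** *If $K\le\eta^6k/D$, then $W_K\ge1-3\sqrt\eta$.*

*Proof of Claim 5.3.* Take an $R$-obedient $K$-flow outcome, and let $\mathsf E_\theta$ denote expectation in state $\theta$. Its cost is at least
$$\mathsf E_0\big[\,|x|_1+\eta k|x|^2+k|z|^2\,\big].\tag{5.3}$$
We may assume that (5.3) is at most $1$. Averaging the constraints $(a_i,b_j)$ with weights $P_{ij}$ gives
$$\mathsf E_0\big[x_i\big(1-k(Pz)_i\big)\big]\le T_i,\qquad\text{where } T_i=\frac D\eta\,\mathsf E_1\big[x_i(Pz)_i\big].\tag{5.4}$$

Let the flows in state $1$ be $(x^\omega,z^\omega)$, with probabilities $\pi_\omega$. The square root is subadditive and $P$ is doubly stochastic. Applying Cauchy–Schwarz first over $i$ and then over $\omega$, we get
$$\sum_i\sqrt{T_i}\le\sqrt{\frac D\eta}\sum_\omega\sqrt{\pi_\omega}\sum_i\sqrt{x_i^\omega(Pz^\omega)_i}\le\sqrt{\frac D\eta}\sum_\omega\sqrt{\pi_\omega}\le\sqrt{\frac{DK}\eta}\le\sqrt{\eta^5k}.$$
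Hence at most $\eta^2k$ indices have $T_i>\eta/k$. Let $x'$ be $x$ with these coordinates set to zero. Since $\mathsf E_0[\eta k|x|^2]\le1$,
$$\mathsf E_0|x-x'|_1\le\eta\sqrt k\;\mathsf E_0|x|\le\sqrt\eta .\tag{5.5}$$

Sum (5.4) over the remaining indices and apply (5.1):
$$\mathsf E_0\big[|x'|_1(1-|z|_1)\big]\le\eta+\eta\,\mathsf E_0\big[\sqrt\eta\,k|x||z|\big]\le\eta+\frac\eta2\,\mathsf E_0\big[\eta k|x|^2+k|z|^2\big]\le\frac{3\eta}2 .$$
Because $1-|z|_1=|x|_1\ge|x'|_1$, it follows that $\mathsf E_0|x'|_1\le2\sqrt\eta$. With (5.5), we obtain $\mathsf E_0|x|_1\le3\sqrt\eta$.

Finally, $k|z|^2\ge|z|_1^2\ge1-2|x|_1$. So (5.3) is at least $1-\mathsf E_0|x|_1\ge1-3\sqrt\eta$. ∎

Let $K=\lfloor c_\rho k\rfloor$. By (5.2) and Claim 5.3, $W_K>\rho W$. For large $t$, the game $\Gamma_t$ of Proposition 5.1 then satisfies $V_K>\rho V$, and the same holds for all smaller $K$. It has $2k+1$ links and $n_\rho=2D^2+4$ states. ∎

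### 5.3 Exact Optimality

**Theorem 5.4.** *For every $k\ge2$ there is a singleton game with $4k+1$ links, eight equally likely states, and strictly increasing affine costs, in which every cost-minimizing BCWE uses at least $k^2$ flows in some state.*

As in Example 3.1, we certify optimality with a Lagrangian. The links form two groups of $k$ pairs. In one state, the Lagrangian is minimized only by flows that use exactly one pair from each group. The binding obedience constraints then force all $k^2$ combinations to occur.

*Proof of Theorem 5.4.* The links are $a_u$ and $b_u$, where $u=(g,i)\in\{1,2\}\times[k]$. We call $g$ the *group* of $u$, and write $x_u=y_{a_u}$ and $z_u=y_{b_u}$. Let $R$ consist of the *twin* pairs $(a_u,b_u)$ and the *cross* pairs $(a_u,b_v)$, where $u$ and $v$ are in different groups.

Four rankings define $R$. For each group $g$, the first ranking gives rank $2i$ to $a_{(g,i)}$ and rank $2i-1$ to $b_{(g,i)}$. In the other group, it gives rank $2k+1$ to every $a_v$ and rank $0$ to every $b_v$. The second ranking is the same with $i$ replaced by $k+1-i$. All four rankings retain $R$. Within a group they retain only the twin pairs, and across groups only the cross pairs.

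Set $\kappa=5+1/k$, $\alpha=k/\kappa$, and $\gamma=k\kappa^2$. There are four basic states, with the following costs.

| | $c_{a_u}$ | $c_{b_u}$ |
|---|---|---|
| state $*$ | $\alpha x_u$ | $kz_u$ |
| state $0$ | $\gamma(1+2kx_u)$ | $2k\gamma z_u$ |
| state $g\in\{1,2\}$, $u$ in group $g$ | $0$ | $\alpha/16$ |
| state $g\in\{1,2\}$, $u$ not in group $g$ | $(\alpha+k-1)/16$ | $(\alpha+k-1)/16$ |

Let $\Lambda_{uv}$ equal $2+1/k$ for twin pairs, $2/k$ for cross pairs, and $0$ otherwise. The matrix $\Lambda$ is symmetric and nonnegative, with row sums $\kappa-1$. Define
$$L_\theta(y)=\sum_u\big(x_uc_{a_u}+z_uc_{b_u}\big)+\sum_{u,v}\Lambda_{uv}\,x_u\big(c_{a_u}-c_{b_v}\big).$$
Every $R$-obedient outcome satisfies
$$C(\mu)=\mathsf E_\mu[L_\theta]+\sum_{u,v}\Lambda_{uv}s_{a_ub_v}(\mu)\ge\sum_\theta\min_{\mathcal Y}L_\theta .\tag{5.6}$$
Equality holds exactly when $\mu$ uses only minimizers of $L_\theta$ in each state $\theta$ and all slacks in $R$ vanish.

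**Claim 5.5.** *The minimizers of $L_*$ are the $k^2$ flows $y^{ij}$ that put mass $1/4$ on each of $a_{(1,i)}$, $b_{(1,i)}$, $a_{(2,j)}$, and $b_{(2,j)}$.*

*Proof of Claim 5.5.* Let $X_g$ and $Z_g$ be the sums of $x_u$ and $z_u$ over group $g$. Then
$$L_*=k|x-z|^2-x^\top z-2(X_1Z_2+X_2Z_1).$$
Put $w=X_1+Z_1$ and $d_g=X_g-Z_g$. We have
$$k|x-z|^2\ge d_1^2+d_2^2,\qquad x^\top z\le X_1Z_1+X_2Z_2,\tag{5.7}$$
and
$$X_1Z_1+X_2Z_2=\frac{w^2+(1-w)^2-d_1^2-d_2^2}4,\qquad X_1Z_2+X_2Z_1=\frac{w(1-w)-d_1d_2}2 .$$
Therefore
$$L_*\ge-\tfrac38+\tfrac12\big(w-\tfrac12\big)^2+\tfrac54\big(d_1^2+d_2^2\big)+d_1d_2\ge-\tfrac38 .$$
Equality holds exactly when $w=1/2$, $d_1=d_2=0$, and both inequalities in (5.7) are tight. Given $d_1=d_2=0$, the first is tight exactly when $x=z$. The second is then tight exactly when $x$ has a single nonzero coordinate in each group. ∎

In state $0$,
$$L_0=\gamma\big[\kappa|x|_1+2k\big(\kappa|x|^2+|z|^2-x^\top\Lambda z\big)\big].$$
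This function is strictly convex, because $\Lambda$ has operator norm $\kappa-1$ and $(\kappa-1)^2<4\kappa$ for $k\ge2$. Let $\xi=1/(4\kappa)$, and consider the flow with $x_u=\xi/(2k)$ and $z_u=(1-\xi)/(2k)$. At this flow all partial derivatives equal $\gamma(\frac74-\xi)$, so it is the unique minimizer on $\mathcal Y$. It contributes $-\gamma\xi^2/k=-1/16$ to every slack in $R$.

In state $g\in\{1,2\}$, the function $L_g$ is linear. The links $a_u$ of group $g$ share one negative coefficient, and all other coefficients are positive. The minimizers are thus the flows supported on these $k$ links.

Now consider the outcome that draws $y^{ij}$ uniformly in state $*$, uses the minimizer in state $0$, and spreads the mass uniformly over the links $a_{(g,i)}$ in state $g$. The contributions to its slacks are as follows.

| | state $*$ | state $0$ | states $1$ and $2$ |
|---|---|---|---|
| twin pair | $\frac{k-\alpha}{16k}$ | $-\frac1{16}$ | $\frac{\alpha}{16k}$ |
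| cross pair | $\frac{1-\alpha}{16k}$ | $-\frac1{16}$ | $\frac{\alpha+k-1}{16k}$ |

Each row sums to zero. This outcome attains the bound (5.6), and hence so does every optimal $R$-obedient outcome.

Take any optimal $R$-obedient outcome, and let $\pi_{ij}$ be the probability of $y^{ij}$ in state $*$. The slack of $(a_{(1,i)},b_{(2,j)})$ is zero, and state $*$ contributes
$$\frac1{16}\Big(k\pi_{ij}-\alpha\sum_l\pi_{il}\Big)$$
to it. The contributions of the other states do not depend on $j$, because in each of them all links $b_{(2,j)}$ have the same cost at every minimizer. So $\pi_{ij}$ does not depend on $j$. The pairs $(a_{(2,j)},b_{(1,i)})$ show in the same way that it does not depend on $i$. Thus $\pi_{ij}=1/k^2$ for all $i,j$.

Since $W_{k^2-1}$ is attained, we conclude that $W_{k^2-1}>W$. For large $t$, the game $\Gamma_t$ of Proposition 5.1 satisfies $V_{k^2-1}>V$. It has $4k+1$ links and eight states. ∎

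Theorems 4.1, 5.2 and 5.4 together give the result announced in the introduction.

**Corollary 5.6.** *If $\rho\ge4/3$, then $K(m,\rho)=1$. For each fixed $\rho\in(1,4/3)$, $K(m,\rho)=\Theta(m)$ as $m\to\infty$. For $m\ge9$,*
$$\Big\lfloor\frac{m-1}4\Big\rfloor^2\le K(m,1)\le\binom{m+1}2 .$$

We have not determined the optimal dependence of the linear bounds on $\rho$.

## A List of Symbols and Acronyms

| Symbol | Meaning |
|---|---|
| $C(\mu)$, $s_{ab}(\mu)$ | cost and slack of an outcome, Section 2 |
| $K(m,\rho)$ | flows per state needed for the factor $\rho$, Definition 2.3 |
| $L_\theta$ | Lagrangian in state $\theta$, Sections 3 and 5.3 |
| $R$ | set of retained deviations, Section 5.1 |
| $\operatorname{Reg}(\nu)$ | total gain from the best deviations, Section 4 |
| $V$, $V_K$ | least cost of a BCWE, and of a $K$-flow BCWE |
| $W$, $W_K$ | the same quantities for $R$-obedient outcomes |
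| $\sigma$ | kernel, Section 4 |
| BCWE | Bayes correlated Wardrop equilibrium, Definition 2.2 |
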